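\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Optimal Service Rates of Binary Codes with Large Dual Distance and Connections to Products of Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the maximal achievable service rates of a binary linear code can be raised by the choice of its generator matrix. When the dual distance is close to half the length, the bounds of Ly and Soljanin allow a rate of about $3$ for systematic encoders and about $4$ for arbitrary ones. We determine which values in between occur. Consider an even-weight code of length $n$ and dual distance at least $(1-\eps)n/2$, where $0\le\eps\le1/500$. Under any generator matrix, an object whose rate exceeds $3+500\eps$ has rate exactly $\beta_s=3+1/(2^{s-1}-1)$ for some $s\ge2$, and one of its recovery sets is a product of $s$ parity checks. Let $s$ be the least exponent for which products of $s$ parity checks span the whole space. If $s$ exists and $\beta_s\ge3+500\eps$, then the best rate that one generator matrix can give to all objects is exactly $\beta_s$. As an application, we find this optimum for the extended $t$-error-correcting BCH codes of length $2^m$ with $m\ge78$ and $4\le t\le2^{m/2-13}$. It is $\beta_s$ with $s=\lceil m/\lfloor\log_22t\rfloor\rceil$. No systematic encoder attains it, although these codes meet the systematic bound through a 2-design.
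\end{abstract}

\section{Introduction}
A coded storage system can serve a popular object from many groups of servers at once. The \emph{service rate region} (SRR) records the request rates that such a system can sustain~\cite{Aktas}. Its intercepts with the coordinate axes are the \emph{maximal achievable rates} of the individual objects. Unlike the minimum distance, these rates depend on the generator matrix and not only on the code.

Ly and Soljanin~\cite{LS} bounded the rates of every binary linear code in terms of its dual distance, following the dual-code bounds of~\cite{ARS}. They proved that a systematic encoder meets their bound when the minimum-weight dual codewords form a 2-design, and they obtained the rate $3$ for systematic Hamming codes. Later work has treated sums of rates for systematic codes, including BCH codes~\cite{YCB}, and lower bounds from designs for systematic and non-systematic encoders~\cite{CYB}. The rates of Reed--Muller codes under their monomial encoder are known~\cite{LSL}. For certain MDS codes of dimension three, a non-systematic encoder is known to have a larger SRR than the systematic one~\cite{Oval}. The need to identify the best generator matrix of a code is pointed out in~\cite{CYB}.

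The bounds of~\cite{LS} leave room for a gain of up to a factor of two from non-systematic encoding. For the high-rate codes closest to Hamming codes, whose dual distance is about half the length, the open range runs from about $3$ to about $4$. We show that the rates in this range are discrete. Above a threshold slightly larger than $3$, only the values
\[
4,\quad \tfrac{10}{3},\quad \tfrac{22}{7},\quad \tfrac{46}{15},\quad\dots
\]
occur, and each of them comes from a product of parity checks. This reduces the search over all generator matrices to linear algebra. To our knowledge, the best rate over all generator matrices was not previously known for BCH codes correcting more than one error.

Several ingredients have precedents. The values above appear in~\cite{LSL} as rates of the monomial encoder of the extended Hamming code, and our allocation in Section~\ref{sec:cells} imitates that case. Rao and Vardy~\cite{RV} and Wootters~\cite{Wootters} multiplied two parity checks to bound the redundancy of codes with three disjoint recovery sets per object. Our main work is the converse statement that no other object has a high rate. It is a structure theorem for sign representations of small Fourier norm, in the sense of~\cite{BS}. Structure theorems for Boolean functions that themselves have small Fourier norm go back to Saeki~\cite{Saeki} and Green and Sanders~\cite{GS}. In our setting only the sign of the function is prescribed, and only on a small-bias set of points. From Shpilka, Tal and Volk~\cite{STV} we borrow the idea of restricting to the hyperplanes on which the two largest Fourier terms agree or disagree.

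Section~\ref{sec:problem} states the problem and lists our results. Section~\ref{sec:cells} builds encoders from products of parity checks. Section~\ref{sec:sign} proves the structure theorem, and Section~\ref{sec:main} derives the optimal rates from it. Section~\ref{sec:appl} applies them to specific codes, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}
We fix notation, recall the maximal achievable rates and their known bounds, and then summarize the results.

\subsection{Preliminaries and Notation}
Throughout, $\cC$ is a binary linear $[n,k]$ code with $k\ge1$. Its dual is $\cD=\cC^\perp$, with minimum distance $d^\perp$. Words of $\cD$ are called \emph{parity checks}. We identify a subset of $[n]=\{1,\dots,n\}$ with its incidence vector, and write $\one$ for the all-one vector. The code $\cC$ is \emph{even} if $\one\in\cD$.

For $\eps\ge0$, we call $\cC$ \emph{$\eps$-balanced} if every parity check other than $\boldsymbol0$ and $\one$ has weight between $(1-\eps)n/2$ and $(1+\eps)n/2$. For an even code, this says exactly that $d^\perp\ge(1-\eps)n/2$.

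The \emph{Schur power} $\cD^{*s}$ is the span of all coordinatewise products of $s$ parity checks; see~\cite{Ran}. For an even code these spaces increase with $s$. If, in addition, the minimum distance is at least $4$, then the columns of a parity-check matrix are distinct, and some product of checks isolates any given coordinate. We can then define
\[
s(\cC)=\min\{s:\cD^{*s}=\F_2^n\}\ \ge\ 2 .
\]
Finally, for $s\ge2$ we put
\[
\beta_s=3+\frac{1}{2^{s-1}-1}.
\]

\subsection{Service Rates of Codes}
A generator matrix $\boldsymbol G$ of $\cC$ stores $k$ objects on $n$ servers of unit capacity. A \emph{recovery set} for object $\ell$ is a set of servers whose columns in $\boldsymbol G$ sum to the unit vector $\boldsymbol e_\ell$. Every set of servers that determines the object contains such a set, so this definition gives the same rates as the one in~\cite{LS}.

The recovery sets of an object form a nonzero coset $R+\cD$. We therefore use the word \emph{object} for any nonzero coset of $\cD$. Choosing a generator matrix is the same as choosing $k$ objects that form a basis of $\F_2^n/\cD$.

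An \emph{allocation} gives each recovery set $R+\bh$ a rate $y_{\bh}\ge0$, so that the sets containing any one server have total rate at most $1$. The \emph{maximal achievable rate} $\lambda$ of the object, or simply its \emph{rate}, is the largest possible value of $\sum_{\bh}y_{\bh}$. For object $\ell$ of $\boldsymbol G$ we denote it by $\lambda_\ell^{\max}$.

\subsection{The Best Encoder of a Code}
The largest rate that can be guaranteed to every object is
\[
\Lambda(\cC)=\max_{\boldsymbol G}\ \min_{\ell\in[k]}\lambda_\ell^{\max},
\]
where $\boldsymbol G$ ranges over all generator matrices of $\cC$. By~\cite[Thm.~1]{LS}, an object whose smallest recovery set has size $a$ satisfies
\begin{equation}\label{eq:general}
\lambda\le1+\frac{n-a}{\max\{d^\perp-a,\,a\}}\le\frac{2n}{d^\perp}.
\end{equation}
For a systematic encoder and $d^\perp\ge2$, this becomes
\begin{equation}\label{eq:syst}
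\lambda\le1+\frac{n-1}{d^\perp-1}=3+\frac{n+1-2d^\perp}{d^\perp-1}.
\end{equation}
Equality holds in~\eqref{eq:syst} if the minimum-weight dual codewords form a 2-design~\cite[Cor.~1]{LS}.

\subsection{Summary of Contributions}
The first three results concern $\eps$-balanced codes with $\eps\le1/500$.
\begin{enumerate}
\item For even codes, we classify all objects of rate above $3+500\eps$ and find their rates exactly (Theorem~\ref{thm:class}).
\item For even codes of minimum distance at least $4$, we prove $\Lambda(\cC)=\beta_{s(\cC)}$ whenever this value is at least $3+500\eps$ (Theorem~\ref{thm:opt}).
\item For codes that are not even, we show that no object has rate above $3+500\eps$ under any encoder (Theorem~\ref{thm:odd}).
\item We compute $\Lambda$ for all extended Hamming codes, for extended BCH codes in the range given in the abstract, and, with high probability, for random even codes of redundancy about $n^\rho$, where $0<\rho<1$ and $1/\rho$ is not an integer (Corollary~\ref{cor:ham} and Theorems~\ref{thm:bch} and~\ref{thm:random}).
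\item Outside the balanced regime, we give codes in which all objects attain the value $2n/d^\perp$ of~\eqref{eq:general} (Proposition~\ref{prop:two}).
\end{enumerate}

\section{Products of Parity Checks}\label{sec:cells}
We begin with the $[16,11,4]$ extended Hamming code. Its servers are the points $x\in\F_2^4$, and its parity checks are the affine functions. A systematic object has rate $1+15/7=22/7$.

Consider instead the object with recovery set
\[
R=\{x:x_1=x_2=x_3=0\}.
\]
Seven hyperplanes contain $R$. Deleting $R$ from them gives seven more recovery sets, and each server outside $R$ lies in three of these. We allocate rate $1$ to $R$ and rate $1/3$ to each of the seven, for a total of $10/3>22/7$.

The same allocation works in any even code. A \emph{cell of order $s$} is a set of the form
\[
\{j:h^1_j=\dots=h^s_j=0\},\qquad \bh^1,\dots,\bh^s\in\cD .
\]
Its incidence vector is the product of the checks $\one+\bh^i$. Hence the cells of order $s$ span $\cD^{*s}$.

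\begin{proposition}\label{prop:cell}
In an even code, an object that has a cell of order $s\ge2$ among its recovery sets has rate at least $\beta_s$. If $\cD^{*s}=\F_2^n$, then $\Lambda(\cC)\ge\beta_s$.
\end{proposition}
\begin{proof}
Let $R$ be the cell. For each nonzero $a\in\F_2^s$, the set $R_a=R+\one+\sum_ia_i\bh^i$ is a recovery set disjoint from $R$. A server $j\notin R$ lies in $R_a$ exactly when $\sum_ia_ih^i_j=0$, which holds for $2^{s-1}-1$ nonzero vectors $a$. Allocate rate $1$ to $R$ and rate $1/(2^{s-1}-1)$ to each $R_a$. The total is
\[
1+\frac{2^s-1}{2^{s-1}-1}=\beta_s .
\]
If the cells of order $s$ span $\F_2^n$, then the cosets of some $k$ of them form a basis of $\F_2^n/\cD$.
\end{proof}

\section{Recovery Sets and Sign Representations}\label{sec:sign}
We now prove that, in a balanced code, only cells produce high rates. We first turn an allocation into a function of small Fourier norm, and then determine the sign pattern of any such function.

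\subsection{From Allocations to Functions}
Let $\Omega$ be a finite affine space over $\F_2$. A \emph{flat} is a nonempty affine subspace $F$, and its \emph{index} is $|\Omega|/|F|$. We write $1_F$ for its indicator, and $\E$ and $\E_F$ for averages over $\Omega$ and $F$.

A \emph{character} is a function $(-1)^h$ with $h$ affine, so the negative of a character is also a character. Every $g:\Omega\to\mathbb R$ has a unique expansion
\[
g=\sum_h\nu_h(-1)^h,\qquad \nu_h\ge0,\quad \nu_h\nu_{h+1}=0 .
\]
We call the $\nu_h$ its \emph{coefficients} and put $\|g\|=\sum_h\nu_h$. Then $|g|\le\|g\|$ pointwise, $\E g^2=\sum_h\nu_h^2$, and $\|1_F\|=1$. The norm is submultiplicative and is unchanged by multiplication by a character. It does not increase under restriction to a flat.

Let $\cC$ be $\eps$-balanced. If $\cC$ is even, choose a basis $\one,\bh^1,\dots,\bh^r$ of $\cD$. Otherwise choose a basis $\bh^1,\dots,\bh^r$. Place server $j$ at the point $x_j=(h^1_j,\dots,h^r_j)$ of $\Omega=\F_2^r$. The parity checks are the vectors $(h(x_j))_j$, where $h$ ranges over the affine functions if $\cC$ is even and over the linear functions otherwise. Every nonconstant character has average at most $\eps$ in absolute value over the servers. Therefore
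\begin{equation}\label{eq:bias}
\Bigl|\frac1n\sum_jg(x_j)-\E g\Bigr|\le\eps\|g\|\qquad\text{for all }g .
\end{equation}

\begin{lemma}\label{lem:norm}
Suppose that an object has a recovery set $R$ and rate $\lambda>2$. Then there is $p:\Omega\to\mathbb R$ with $\|p\|\le\lambda/(\lambda-2)$ such that $p(x_j)\le-1$ for $j\in R$ and $p(x_j)\ge1$ for $j\notin R$.
\end{lemma}
\begin{proof}
Take an optimal allocation and put $p=\sum_hy_h(-1)^h/(\lambda-2)$. If server $j$ carries load $z_j\le1$, then
\[
(-1)^{R_j}p(x_j)=\frac{\lambda-2z_j}{\lambda-2}\ge1 .\qedhere
\]
\end{proof}

Thus a rate above $3$ gives a norm below $3$. We use~\eqref{eq:bias} mainly through one consequence. Call a set $X\subseteq\Omega$ \emph{$\eps$-spread} if
\[
g\ge0\text{ on }X\quad\Longrightarrow\quad\E g\ge-\eps\|g\| .
\]
The set $\{x_1,\dots,x_n\}$ is $\eps$-spread by~\eqref{eq:bias}. Taking $g=-1$ shows that an $\eps$-spread set with $\eps<1$ is nonempty.

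\begin{lemma}\label{lem:restrict}
Let $X$ be $\eps$-spread, and let $F$ be a flat of index $L$. Then $X\cap F$ is $L\eps$-spread in $F$. In particular, if $\|p\|\le3$ and $p\ge1$ on $X\cap F$, then $\E_Fp\ge1-4L\eps$.
\end{lemma}
\begin{proof}
Let $g:F\to\mathbb R$ be nonnegative on $X\cap F$. Extending its characters to $\Omega$ gives a function $\tilde g$ of the same norm. The product $\tilde g1_F$ is nonnegative on $X$, has norm at most $\|g\|$, and has mean $(\E_Fg)/L$. This proves the first claim. For the second, take $g=p-1$.
\end{proof}

\subsection{A Third-Moment Bound}
In the rest of this section, $X$ is $\eps$-spread and $|p|\ge1$ on $X$. We write
\begin{gather*}
N=\{x\in X:p(x)<0\},\qquad c=\E p,\qquad q=c-p,\\
M=\|q\|,\qquad u=\frac{M-1-c}{2}.
\end{gather*}
Note that $\|p\|=|c|+M$. On $N$ we have $q\ge1+c$, so $u\ge0$ if $N$ is nonempty. The next lemma shows that $u$ cannot be too small when $N$ spans the space.

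\begin{lemma}\label{lem:moment}
Suppose that $\|p\|\le3$, that $p$ takes both signs on $X$, and that $N$ affinely spans $\Omega$. Then $|c|\le1$ and
\[
u\ge\min\{1/2,\,1-c\}-14\eps .
\]
\end{lemma}
\begin{proof}
Since both signs occur, $M\ge1+|c|$. Hence $|c|\le1$ and $u\ge\max\{0,-c\}$. The claim follows if $c\le-1/2$ or $c=1$, so assume $-1/2<c<1$.

\smallskip\noindent
\textbf{Step 1: Moments of $q$.}
Let $\nu_h$ be the coefficients of $q$. They vanish for constant $h$. For $x\in N$, the inequality $q(x)\ge1+c$ says that
\begin{equation}\label{eq:budget}
\sum_{a:\,a(x)=1}\nu_a\le u .
\end{equation}
Fix a nonconstant affine function $h$. As $N$ spans $\Omega$, there is $x\in N$ with $h(x)=1$. By~\eqref{eq:budget}, $\nu_h\le u$. This holds for every $h$, so
\[
\sigma:=\E q^2=\sum_h\nu_h^2\le uM .
\]
With $h$ and $x$ as above, exactly one of $a$ and $a+h$ equals $1$ at $x$. Since $\nu_0=0$, we obtain from~\eqref{eq:budget} that
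\[
\sum_a\nu_a\nu_{a+h}=2\sum_{\substack{a(x)=1\\ a\ne h}}\nu_a\nu_{a+h}\le2u(u-\nu_h).
\]
In the expansion of $\E q^3$, only triples of affine functions with sum $0$ contribute positively. Thus
\[
\E q^3\le\sum_h\nu_h\sum_a\nu_a\nu_{a+h}\le2u(uM-\sigma).
\]

\smallskip\noindent
\textbf{Step 2: Two nonnegative functions.}
The function $g=(p^2-1)(q+M)$ is nonnegative on $X$, and $\|g\|\le20M$. Using $M-2c=1-c+2u$, we get
\begin{align*}
-20M\eps\le\E g&=\E q^3+(M-2c)\sigma-(1-c^2)M\\
&\le2u^2M+(1-c)\sigma-(1-c^2)M\\
&\le M\bigl(2u^2+(1-c)u-(1-c^2)\bigr).
\end{align*}
The function $p^2-1$ is also nonnegative on $X$, which gives
\[
-10\eps\le\sigma-(1-c^2)\le2u^2+(1+c)u-(1-c^2).
\]
We use the first inequality if $c\ge0$ and the second if $c<0$. In both cases
\[
\phi(u):=2u^2+(1-|c|)u-(1-c^2)\ge-20\eps .
\]

\smallskip\noindent
\textbf{Step 3: Solving for $u$.}
Let $u_0=\min\{1/2,1-c\}$. If $|c|\le1/2$, then $\phi(u_0)=|c|(|c|-1/2)$. If $c>1/2$, then $\phi(u_0)=(1-c)(2-4c)$. In both cases $\phi(u_0)\le0$ and $\phi(0)\le-\frac32u_0$. If $0\le u<u_0$, convexity gives $\phi(u)\le-\frac32(u_0-u)$. Hence $u_0-u\le40\eps/3\le14\eps$.
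\end{proof}

\subsection{A Large Coefficient Forces a Flat}
We apply Lemma~\ref{lem:moment} inside the affine hull of $N$.

\begin{lemma}\label{lem:flat}
Let $\kappa>0$ and $\kappa\ge250\eps$. Suppose that $\|p\|\le3-\kappa$ and $\E p\ge1/2-\kappa/4$. If $N$ is nonempty, then $N=X\cap F$ for a flat $F$ whose index $L$ satisfies
\[
\kappa\le4/L+16\eps .
\]
\end{lemma}
\begin{proof}
Since $\|p\|\ge1$, we have $\kappa\le2$, and so $c\ge0$. Put $\delta=1-c$. Then $\|p\|=c+M$ gives
\begin{equation}\label{eq:u}
0\le u\le\delta-\kappa/2 ,
\end{equation}
and in particular $\delta\ge\kappa/2\ge125\eps$.

Let $F$ be the affine hull of $N$, and let $L$ be its index. Let $c',M',u',\delta'$ be the corresponding quantities for the restriction of $p$ to $F$. The terms of $q$ that are constant on $F$ have total coefficient at least $|c-c'|$. Hence $M'\le M-|c-c'|$, and so $u'\le u$.

The function $(p-1)(1-1_F)$ is nonnegative on $X$. It has norm at most $8$ and mean $\delta'/L-\delta$. Therefore
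\begin{equation}\label{eq:delta}
\delta'\ge L(\delta-8\eps).
\end{equation}

Suppose that $N\ne X\cap F$. Then $p$ takes both signs on $X\cap F$. Lemmas~\ref{lem:restrict} and~\ref{lem:moment}, together with~\eqref{eq:u}, give $\delta'\le2$ and
\[
\delta-\kappa/2\ge\min\{1/2,\delta'\}-14L\eps .
\]
If $\delta'\le1/2$, then by~\eqref{eq:delta} the right side is at least $L(\delta-22\eps)\ge\delta-22\eps$. This gives $\kappa\le44\eps$, a contradiction. Hence
\begin{equation}\label{eq:half}
1/2\le\delta-\kappa/2+14L\eps .
\end{equation}
As $\delta\le1/2+\kappa/4$, it follows that $\kappa\le56L\eps$. Thus $L>4$, and so $L\ge8$. Now~\eqref{eq:delta} and $\delta'\le2$ give
\[
\delta-\kappa/2\le\delta-8\eps\le1/4,\qquad 117L\eps\le2 .
\]
The right side of~\eqref{eq:half} is then at most $1/4+28/117<1/2$. This contradiction proves $N=X\cap F$.

It remains to bound the index. The bound is trivial for $L=1$, so let $L\ge2$. We have
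\[
\delta'\le\delta+M=2+2u\le2+2\delta-\kappa .
\]
With~\eqref{eq:delta}, this gives $(L-2)\delta\le2-\kappa+8L\eps$. Substituting $\delta\ge\kappa/2$ yields $L\kappa/2\le2+8L\eps$.
\end{proof}

\subsection{A Large Coefficient Exists}
Parseval's identity alone gives a coefficient of about $1/3$, while Lemma~\ref{lem:flat} needs one of about $1/2$. The next lemma closes this gap.

\begin{lemma}\label{lem:heavy}
Let $\kappa>0$ and $\kappa\ge500\eps$. If $\|p\|\le3-\kappa$, then some character $\xi$ satisfies $\E\,\xi p\ge1/2-\kappa/4$.
\end{lemma}
\begin{proof}
The hypotheses force $\eps<1$, so $X$ is nonempty, $\|p\|\ge1$ and $\kappa\le2$. We use induction on $\dim\Omega$. In dimension zero, $p$ is a constant with $|p|\ge1$.

Suppose that every coefficient of $p$ is less than $1/2-\kappa/4$, and let $c_1\ge c_2$ be the two largest. Since $p^2-1\ge0$ on $X$,
\[
1-\kappa/50\le1-10\eps\le\E p^2\le(1/2-\kappa/4)(3-\kappa).
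\]
For $1/2\le\kappa\le2$, the left side is at least $0.96$ and the right side is at most $15/16$. Hence $\kappa<1/2$ and $\eps\le10^{-3}$. Next,
\[
0.99\le\E p^2\le c_1^2+c_2(3-c_1),
\]
which together with $c_1\le1/2$ forces $c_2>0.29$.

After multiplying $p$ by a character, we may assume that its two largest terms are $c_1$ and $c_2\chi$, with $\chi$ nonconstant. Let $H_\pm=\{\chi=\pm1\}$. The sets $X\cap H_\pm$ are $2\eps$-spread.

Up to sign, the characters of $\Omega$ fall into \emph{pairs} $\{\theta,\theta\chi\}$. Each pair corresponds, up to sign, to one character of $H_+$ and one character of $H_-$, and this correspondence respects products. For a character $\psi$ of $H_\pm$, the value $|\E_{H_\pm}\psi p|$ is at most the sum of the two coefficients of $p$ in the pair of $\psi$.

\smallskip\noindent
\textbf{Step 1: The sign of $p$ is not a character on either half.}
If $\psi p\ge1$ on $X\cap H_\pm$ for a character $\psi$, then Lemma~\ref{lem:restrict} gives $\E_{H_\pm}\psi p\ge1-8\eps$. But two coefficients sum to less than $1-\kappa/2$, so this is impossible. Consequently, whenever Lemma~\ref{lem:flat} applies on one of the halves, the negative set is nonempty and the flat has index at least $4$ in that half.

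\smallskip\noindent
\textbf{Step 2: Four pairs carry weight about $2$.}
On $H_-$ the two largest terms partly cancel. The restriction of $p$ therefore has norm at most $3-\kappa'$, where $\kappa'=\kappa+2c_2$. We have $\kappa'>0.58$ and $\kappa'\ge2\kappa\ge500(2\eps)$.

By induction and Lemma~\ref{lem:flat}, there are a character $\xi$ of $H_-$ and a flat $F_1\subseteq H_-$ such that, on $X\cap H_-$, the function $\xi p$ is negative exactly on $X\cap F_1$. The index $L$ of $F_1$ in $H_-$ satisfies $0.58<4/L+32\eps$. Hence $L<8$, and Step~1 gives $L=4$.

Let $F_1,\dots,F_4$ be the translates of $F_1$ in $H_-$, and define on $H_-$
\[
f=\xi(1-2\cdot1_{F_1}),\qquad\psi_l=f(1-2\cdot1_{F_l})\quad(1\le l\le4).
\]
Then $fp\ge1$ on $X\cap H_-$ and $\sum_l\psi_l=2f$. The union of two of the $F_l$ is a hyperplane of $H_-$, so each $\psi_l$ is a character. Up to sign, the four $\psi_l$ form a coset of the group of characters that are constant on every $F_l$.

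Put $a_l=\E_{H_-}\psi_lp$ and $A=\sum_la_l$, so that $A\le3-\kappa'$. On $F_l$ we have $f=-\psi_l$, and $F_l$ has index $8$ in $\Omega$. Lemma~\ref{lem:restrict} gives
\[
A-2a_l=2\,\E_{H_-}(f-\psi_l)p=\E_{F_l}fp\ge1-32\eps .
\]
Adding all four inequalities, we obtain
\begin{equation}\label{eq:A}
A\ge2-64\eps .
\end{equation}
Adding the three with $l\ne i$ gives $A+2a_i\ge3-96\eps$. Hence $2a_i\ge\kappa'-96\eps\ge2c_2$. On the other hand, $|\E_{H_-}p|=c_1-c_2<c_2$. So no $\psi_i$ is constant, and the coset formed by the $\psi_l$ is not the subgroup itself.

\smallskip\noindent
\textbf{Step 3: Two other pairs carry weight about $1$.}
We have $\E_{H_+}p=c_1+c_2>1/2$ and $\kappa\ge250(2\eps)$. By Lemma~\ref{lem:flat} and Step~1, the negative points of $X\cap H_+$ lie in a flat of index at least $4$ in $H_+$. Thus there are three nonconstant characters $\eta_1,\eta_2,\eta_1\eta_2$ of $H_+$ that equal $1$ at all these points.

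A coset other than the subgroup cannot contain two elements and their product. Hence one of the three characters, say $\eta$, belongs to none of the four pairs of Step~2. On the points of $X\cap H_+$ with $\eta=-1$ we have $p\ge1$. Lemma~\ref{lem:restrict} gives
\[
\E_{H_+}p-\E_{H_+}\eta p\ge1-16\eps .
\]
So the pairs of $1$ and $\eta$ carry total coefficient at least $1-16\eps$. By~\eqref{eq:A}, four other pairs carry at least $2-64\eps$. Therefore $3-80\eps\le\|p\|\le3-\kappa$, a contradiction.
\end{proof}

\section{Service Rates Above Three}\label{sec:main}
We return to an $\eps$-balanced code with $\eps\le1/500$, and to an object with recovery set $R$ and rate $\lambda>3+500\eps$. The function $p$ of Lemma~\ref{lem:norm} has norm at most $3-\kappa$, where
\[
\kappa=\frac{2(\lambda-3)}{\lambda-2}\ge\min\{\lambda-3,\,1\}\ge500\eps ,\qquad\kappa>0 .
\]
Apply Lemma~\ref{lem:heavy} to $p$, and then Lemma~\ref{lem:flat} to $\xi p$, where $\xi=(-1)^h$. We find that
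\begin{equation}\label{eq:structure}
R=\{j:h(x_j)+1_F(x_j)=1\text{ in }\F_2\}.
\end{equation}
Here $h$ is affine, and $F$ is either empty or a flat of index $L$ with $484\eps\le4/L$. In particular, $L\eps\le1/4$.

For any flat $F$ of index $L$ with $L\eps\le1/4$, inequality~\eqref{eq:bias} shows that at least a fraction $1/L-\eps>0$ of the servers lie in $F$. Let $\pi_F$ be the uniform distribution on these servers, and let $\pi_F(g)$ be the mean of $g(x_j)$ under it. Applying~\eqref{eq:bias} to $\chi1_F$ gives
\begin{equation}\label{eq:third}
|\pi_F(\chi)|\le\frac{L\eps}{1-L\eps}\le\frac13
\end{equation}
for every character $\chi$ that is not constant on $F$. This lets us compute the rate of a cell with no error term.

\begin{lemma}\label{lem:exact}
Let $\cC$ be even and $\eps$-balanced. Let $F$ be a flat of index $L=2^s\ge4$ with $L\eps\le1/4$. An object with recovery set $\{j:x_j\in F\}$ has rate exactly $\beta_s$.
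\end{lemma}
\begin{proof}
The recovery set is a cell of order $s$, so $\lambda\ge\beta_s$ by Proposition~\ref{prop:cell}. Let $p$ be given by Lemma~\ref{lem:norm}, and define
\[
\omega=\frac{1}{3L-4}\Bigl(2\sum_{F'\ne F}\pi_{F'}-(L-2)\pi_F\Bigr),
\]
where $F'$ ranges over the translates of $F$. The absolute values of the weights sum to $1$, and their signs agree with the sign of $p$. Hence $\omega(p)\ge1$.

If a character $\chi$ is constant on $F$, then $|\omega(\chi)|=L/(3L-4)$. Otherwise~\eqref{eq:third} gives $|\omega(\chi)|\le1/3<L/(3L-4)$. Therefore
\[
\frac{\lambda}{\lambda-2}\ge\|p\|\ge3-\frac4L ,
\]
which rearranges to $\lambda\le\beta_s$.
\end{proof}

\begin{theorem}\label{thm:class}
Let $\cC$ be an even binary linear code with $d^\perp\ge(1-\eps)n/2$, where $0\le\eps\le1/500$. Suppose that an object has rate $\lambda>3+500\eps$ under some generator matrix. Then, for some $s\ge2$, one of its recovery sets is a cell of order $s$, and
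\[
\lambda=3+\frac{1}{2^{s-1}-1}.
\]
\end{theorem}
\begin{proof}
In~\eqref{eq:structure}, the function $h$ defines a parity check. So $\{j:x_j\in F\}$ is a recovery set. If $F$ were empty or had index at most $2$, this set would lie in $\cD$, and the object would be the zero coset. Hence $L\ge4$, and Lemma~\ref{lem:exact} applies.
\end{proof}

An encoder needs $k$ independent objects, so the best encoder is determined by the span of the cells.

\begin{theorem}\label{thm:opt}
Let $\cC$ be as in Theorem~\ref{thm:class}, with minimum distance at least $4$, and let $s=s(\cC)$. Then
\[
\beta_s\le\Lambda(\cC)\le\max\{\beta_s,\ 3+500\eps\}.
\]
In particular, $\Lambda(\cC)=\beta_s$ whenever $500\eps\le1/(2^{s-1}-1)$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:cell}. Suppose that all $k$ objects of some generator matrix have rates above both $\beta_s$ and $3+500\eps$. The sequence $\beta_2,\beta_3,\dots$ is decreasing, so by Theorem~\ref{thm:class} each object has a recovery set in $\cD^{*(s-1)}$. These sets and $\cD$ together span $\F_2^n$, and $\cD\subseteq\cD^{*(s-1)}$. This contradicts the minimality of $s$.
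\end{proof}

The allocation in Proposition~\ref{prop:cell} used the check $\one$. Without that check, the high rates disappear.

\begin{theorem}\label{thm:odd}
Let $\cC$ be $\eps$-balanced and not even, where $\eps\le1/500$. Under every generator matrix, every object has rate at most $3+500\eps$.
\end{theorem}
\begin{proof}
Suppose not, and consider~\eqref{eq:structure}. The linear part of $h$ is a parity check, so after changing the recovery set we may assume that $h$ is constant. Let $U$ be the linear subspace parallel to $F$, or $U=\Omega$ if $F$ is empty. Then $R=\{j:\varphi(x_j+U)=1\}$ for a function $\varphi:\Omega/U\to\F_2$.

Since $R\notin\cD$, the function $\varphi$ is not linear. So there are $a,b\in\Omega/U$, not necessarily distinct, with
\[
\varphi(a)+\varphi(b)+\varphi(a+b)=1 .
\]
Put $\pi=(\pi_a+\pi_b+\pi_{a+b})/3$. Every recovery set has the form $R+g$ with $g$ linear. If $g$ vanishes on $U$, then $R+g$ contains all servers in at least one of the three cosets. Otherwise, by~\eqref{eq:third}, it contains at least a third of the servers in each of them. In both cases it has $\pi$-measure at least $1/3$. Averaging the capacity constraints with respect to $\pi$ gives $\lambda\le3$, a contradiction.
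\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Extended Hamming Codes}
The extended Hamming code of length $n=2^m$ is $0$-balanced, and its servers are all the points of $\F_2^m$. The power $\cD^{*s}$ consists of the polynomials of degree at most $s$, so $s(\cC)=m$. Theorems~\ref{thm:class} and~\ref{thm:opt} and Lemma~\ref{lem:exact} give the following.

\begin{corollary}\label{cor:ham}
Let $m\ge2$. An object of the extended Hamming code of length $2^m$ has rate above $3$ if and only if one of its recovery sets is a flat of codimension $s\ge2$, and its rate is then $\beta_s$. Moreover, $\Lambda=\beta_m$, which is attained by the systematic encoders.
\end{corollary}

\begin{remark}
The classification does not extend to the rate $3$ itself. For $m\ge4$, let $R$ be the support of $x_1(x_2x_3+x_4)$. The function $(-1)^R$ has two coefficients equal to $1/2$ and eight equal to $1/4$. Used as rates for the corresponding recovery sets, they form an allocation of total rate $3$ in which every server has load $1$. No recovery set is a flat, since $\|1-2\cdot1_F\|<3$ for every flat $F$.
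\end{remark}

\subsection{BCH Codes}
Let $n=2^m$. The extended $t$-error-correcting BCH code is
\[
\mathcal B_{m,t}=\Bigl\{\boldsymbol c\in\F_2^n:\sum_{x\in\F_{2^m}}c_xx^i=0\ \text{ for }0\le i\le2t\Bigr\},
\]
with $0^0=1$. We use three classical facts; see~\cite[Chs.~8 and~9]{MS}.
\begin{itemize}
\item Its parity checks are the functions $\Tr(P(x))+e$, where $e\in\F_2$ and $P$ has only terms of odd degree at most $2t-1$.
\item For such $P\ne0$, the Carlitz--Uchiyama bound gives $|\sum_x(-1)^{\Tr P(x)}|\le(2t-2)\sqrt n$.
\item The code is invariant under the doubly transitive group of maps $x\mapsto ax+b$ with $a\ne0$.
\end{itemize}
By the last fact, the minimum-weight dual codewords form a 2-design, so every systematic encoder meets~\eqref{eq:syst}. Such an encoder is nevertheless not optimal in the following range.

\begin{theorem}\label{thm:bch}
Let $m\ge78$ and $4\le t\le2^{m/2-13}$. Then
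\[
\Lambda(\mathcal B_{m,t})=3+\frac1{2^{s-1}-1},\qquad
s=\Bigl\lceil\frac{m}{\lfloor\log_22t\rfloor}\Bigr\rceil .
\]
Every systematic encoder has rates at most $3+6t/\sqrt n$, which is strictly smaller. In the unextended BCH code of length $n-1$, no object has rate above $3+1000t/\sqrt n$ under any generator matrix.
\end{theorem}
\begin{proof}
Put $b=\lfloor\log_22t\rfloor$, so that $3\le b\le m/2-12$.

\smallskip\noindent
\textbf{Step 1: The Schur powers.}
Every $i\le2t$ has at most $b$ ones in its binary expansion. Hence each parity check has degree at most $b$ as a Boolean function of $m$ variables. This gives $s(\mathcal B_{m,t})\ge\lceil m/b\rceil=s$.

Conversely, the $\F_{2^m}$-span of $\cD$ contains $x^{i2^j}$ for all $0\le i<2^b$ and all $j\ge0$. Every exponent $0\le e<2^m$ has at most $s$ digits in base $2^b$, so $x^e$ is a product of $s$ such functions. These monomials span all functions on $\F_{2^m}$. Extending scalars preserves dimension, so $\cD^{*s}=\F_2^n$. Thus $s(\mathcal B_{m,t})=s$.

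\smallskip\noindent
\textbf{Step 2: The balance condition.}
We claim that $b+s\le m/2-9$. If $b\ge m/3$, then $s\le3$ and the claim follows. If $3\le b<m/3$, then
\[
b+s<b+m/b+1\le m/3+4\le m/2-9 .
\]
The code is $\eps$-balanced for $\eps=2t/\sqrt n$, and
\[
500\eps<2^{\,b+10-m/2}\le2^{1-s}<\beta_s-3 .
\]
Theorem~\ref{thm:opt} now gives $\Lambda=\beta_s$.

\smallskip\noindent
\textbf{Step 3: The other encoders.}
We have $n+1-2d^\perp\le2t\sqrt n$ and $d^\perp-1\ge n/3$. So~\eqref{eq:syst} is at most $3+6t/\sqrt n=3+3\eps<\beta_s$.

A nonzero parity check of the unextended code is $\Tr(P(x))$ on $x\ne0$. Its bias is at most $((2t-2)\sqrt n+1)/(n-1)\le\eps$. That code is therefore $\eps$-balanced and not even, and Theorem~\ref{thm:odd} applies.
\end{proof}

For example, take $t=\lfloor n^{0.4}\rfloor$ and $m$ large. The best encoder of the extended code gives every object the rate $10/3$, and no encoder does better for all objects. Systematic encoders give only $3+o(1)$. If the overall parity server is removed, no encoder gives more than $3+o(1)$ to even one object.

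\begin{remark}\label{rem:small}
The formula for $\Lambda$ also holds for $t=1$, by Corollary~\ref{cor:ham}. It fails for $t\in\{2,3\}$ and $m\ge5$. There $s=\lceil m/2\rceil$, and $\Tr(x^3)$ plus a suitable affine function has bias $2^{1-s}$~\cite[Ch.~15]{MS}. Writing $d^\perp=(1-\eps)n/2$, we see that the systematic rate~\eqref{eq:syst} exceeds $3+2\eps\ge3+2^{2-s}>\beta_s$. So the condition $t\ge4$ is needed, and the constant $500$ in Theorem~\ref{thm:opt} cannot be replaced by $2$.
\end{remark}

\subsection{Random Even Codes}
Each value $\beta_s$ is the optimum for typical even codes in a suitable range of redundancy. We use the following fact~\cite{KS,BHL}: on any set of at least $2^a$ points of $\F_2^r$, the polynomials of degree at most $s$ span a space of dimension at least $\sum_{i\le s}\binom ai$. Its use to prove independence at random points is taken from~\cite{ASW}.

\begin{theorem}\label{thm:random}
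Fix $s\ge2$ and $1/s<\rho<1/(s-1)$. Let $\cD$ be spanned by $\one$ and $r=\lceil n^\rho\rceil$ independent uniformly random vectors of $\F_2^n$. With probability tending to one as $n\to\infty$, we have $\Lambda(\cC)=\beta_s$, while every systematic encoder has rates at most $3+o(1)$.
\end{theorem}
\begin{proof}
Put $\eps=\sqrt{2r/n}=o(1)$. By Hoeffding's inequality, the code fails to be $\eps$-balanced with probability at most $2^{r+1}e^{-r}=o(1)$. Also, $\dim\cD^{*(s-1)}\le(r+1)^{s-1}<n$ for large $n$.

The points $x_j$ are independent and uniform in $\F_2^r$. Associate with each point the vector of values of all monomials of degree at most $s$. Let $a=\lfloor r/2\rfloor$, so that $\binom as\ge n$ for large $n$. By the fact above, a span of fewer than $n$ such vectors contains the vectors of fewer than $2^a$ points. Hence the vectors of $x_1,\dots,x_n$ are linearly independent, except with probability at most $n2^{a-r}=o(1)$. Independence means that $\cD^{*s}=\F_2^n$, and it also implies minimum distance at least $4$. The claims now follow from Theorem~\ref{thm:opt} and~\eqref{eq:syst}.
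\end{proof}

For $s=2$, the optimum $4$ matches the bound $2n/d^\perp$ in~\eqref{eq:general} asymptotically. For $s\ge3$, that bound still tends to $4$, but the optimum is at most $10/3$.

\subsection{Codes with Small Dual Distance}
In the balanced regime, the gain over the systematic bound is at most about $4/3$. In general it can approach the factor of two allowed by~\eqref{eq:general}. Under the monomial encoder of a Reed--Muller code, the objects of top degree attain $2n/d^\perp$~\cite{LSL}. A random subcode keeps only these objects and has the same dual distance.

\begin{proposition}\label{prop:two}
Let $r\ge2$ and $k=\binom mr>2^{r+1}m$. There is a binary $[2^m,k]$ code with $d^\perp=2^{r+1}$ and $\Lambda=2n/d^\perp$.
\end{proposition}
\begin{proof}
Index the servers by $\F_2^m$. For each $r$-subset $T\subseteq[m]$, take the row $\prod_{i\in T}x_i+g_T$, where the $g_T$ are independent uniformly random polynomials of degree less than $r$. On a subcube with free coordinates $T$, row $T$ sums to $1$ and every other row sums to $0$. So each object has $n/2^r$ disjoint recovery sets.

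The flats of dimension $r+1$ are parity checks. Now let $E$ be a nonempty set of fewer than $2^{r+1}$ points. The dual of the Reed--Muller code of order $r$ has minimum distance $2^{r+1}$, so some monomial of degree at most $r$ has nonzero sum on $E$. If all such monomials have degree $r$, then $E$ is not a parity check. Otherwise, $E$ is a parity check with probability $2^{-k}$. There are at most $2^{2^{r+1}m}<2^k$ sets $E$, so some choice of the $g_T$ gives $d^\perp=2^{r+1}$. Then $\Lambda\ge n/2^r=2n/d^\perp$, and~\eqref{eq:general} gives equality.
\end{proof}

For fixed $r$ and $m\to\infty$, the ratio of this rate to the systematic bound~\eqref{eq:syst} tends to $2-2^{-r}$.

\section{Conclusion}\label{sec:concl}
For even codes with dual distance at least $(1-\eps)n/2$ and $\eps\le1/500$, we determined all objects whose rate exceeds $3+500\eps$. They come from products of parity checks, and their rates form a discrete sequence. Above that threshold, the Schur powers of the dual code therefore determine the best encoder. For long extended BCH codes in the range of Theorem~\ref{thm:bch}, that encoder is non-systematic, even though the design condition holds. We have not optimized the constant $500$, which is why the BCH result needs large $m$. Our results also leave open the exact optimum for $t\in\{2,3\}$, and the shape of the SRR of the optimal encoders away from the coordinate axes.

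\end{document}
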